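\documentclass{amsart}
\title[Stable hierarchical clustering without chaining]{On a stable hierarchical clustering method without chaining effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{pifont}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\by}{\mathbb{Y}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\trim}{\operatorname{trim}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\begin{document}

\begin{abstract} Single linkage is stable but suffers from the chaining effect, and its linkage-based corrections are unstable. We show that this conflict disappears when perturbations are measured on average. For every $1\leq q<\infty$ we construct a permutation invariant hierarchical clustering method which leaves ultrametric spaces invariant, never merges two points before single linkage does, and is Lipschitz from the Gromov--Wasserstein distance of order $p$ to that of order $q$, for every $p>q$. The constant depends only on $p$ and $q$. It follows that a small set of points or of distances cannot chain large groups. On $n$ points, the method is a retraction onto the ultrametrics whose Lipschitz constant in $\ell^q$ is polylogarithmic in $n$.
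\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The axiomatic study of clustering asks which desirable properties can hold together. For methods returning a single partition, Kleinberg \cite{Kle} proved that scale invariance, richness and consistency cannot. For hierarchical clustering ($HC$), Carlsson and M\'emoli \cite{CM} gave a positive answer: three natural axioms single out single linkage ($SL$), and $SL$ does not increase Gromov--Hausdorff distances. The price is the \emph{chaining effect}. One short distance, or a thin bridge of points, is enough to merge two large groups. See \cite{MRR} for a recent quantitative account.

Mart\'inez-P\'erez introduced in \cite{M1} two methods, $SL(\alpha)$ and $SL^*(\alpha)$, which resist some forms of chaining. He showed in \cite{M2} that, within a wide class of linkage-based methods, corrections of this kind destroy stability. In \cite{M3} he compared his methods with $SL$, complete linkage ($CL$) and average linkage ($AL$), and proposed two basic requirements on the output ultrametric $u$:
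\begin{itemize}
\item[A1)] If the input $d$ is an ultrametric, then $u=d$.
\item[A3)] $u\geq u_{SL}$, where $u_{SL}$ is the output of single linkage.
\end{itemize}
All five methods satisfy them, but none is both stable and unchaining. The natural question is whether some method is.

The Gromov--Hausdorff distance cannot tell a thin bridge from a thick one, so it is not suited to this question (see Proposition \ref{Prop: GH}). Its counterpart for weighted data is the Gromov--Wasserstein distance $d_{GW,p}$ of M\'emoli \cite{Me}, which takes the $L^p$ mean of the distortion instead of its maximum. For this distance we answer the question affirmatively. Given $1\leq q<\infty$, we define a method, \emph{fused linkage} or $FL(q)$, with the following properties. See Theorem \ref{Th: main} and its corollaries.

\begin{itemize}
\item It is permutation invariant, commutes with rescaling, and satisfies $A1$ and $A3$.
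\item Stability: there is an absolute constant $C$ such that, for every $p>q$ and all finite weighted metric spaces $X,X'$,
\[d_{GW,q}\big(FL(q)(X),FL(q)(X')\big)\leq C\Big(\frac1q-\frac1p\Big)^{-13}d_{GW,p}(X,X').\]
There is no assumption on the cardinality, diameter, dimension or density of the data.
\item On $n$ equally weighted points, it is Lipschitz from $\ell^q$ to $\ell^q$ with constant $C(q+\log n)^{13}$. For $SL$, the constant is at least of order $n^{2/q}$.
\item Unchaining: whatever the shape of the clusters, a fraction $\varepsilon$ of the distances can chain, up to a power of $\log(1/\varepsilon)$, only a fraction $\varepsilon$ of the pairs.
\end{itemize}

As in robust single linkage \cite{CD}, each point enters the dendrogram at a \emph{birth height} $u(x,x)\geq 0$, which is part of the output. Birth heights may be discarded when two metrics on the same weighted set are compared. For $q>1$ they are unavoidable in the general estimate, see Proposition \ref{Prop: births}. We do not know whether $p=q$ can be reached with a constant independent of $n$.

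Let us compare with earlier stability results which take the weights into account. The distance to a measure \cite{CCM} is Wasserstein stable, but at one prescribed mass scale, and its constant blows up as this scale decreases. Multiparameter constructions \cite{CM2,BL} keep all the scales, and their output is not a dendrogram. The closest result we know is due to Rolle and Scoccola \cite{RS}, who obtain Lipschitz methods by slicing such a construction along a chosen line. Their estimate uses the Gromov--Hausdorff--Prokhorov distance, for which adding a bridge is not a small perturbation, and their methods are not designed to satisfy $A1$. On the other hand, algorithms for fitting ultrametrics \cite{AC,CDK} do satisfy $A1$. They give a Lipschitz estimate when one of the two inputs is an ultrametric, with a better constant than ours, but no continuity elsewhere. The search for continuous equivariant retractions has a parallel in phylogenetics \cite{MS}.

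The difficulty is that $A1$ forces the method to recover clusters of every mass, however small, while errors must not accumulate from one mass scale to the next. In Section \ref{Section: codes} we extract, at each scale, a map from the data to a star. In general these maps do not fit together into a tree. We make them fit by a convex minimization, studied in Section \ref{Section: fusion}, which produces exact coincidences and is a contraction in every $L^p$. Hence it can be repeated at all scales, as we do in Section \ref{Section: method}. Three ingredients come from elsewhere: averaged quantiles as in \cite{CCM}, the use of near-cliques as in correlation clustering \cite{BBC}, and the penalty of convex clustering \cite{HJBV}. The properties of all the methods are collected in Table \ref{table}.

\section{Background and notation}\label{Section: background}

A \emph{weighted set} is a finite set $X$ with a probability measure $\mu$ of full support. Masses, integrals and norms $\|\cdot\|_p$ refer to $\mu$ on $X$ and to the product measure on powers of $X$. If no weights are given, $\mu$ is uniform.

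A \emph{kernel} is a symmetric function $d\colon X\times X\to[0,\infty)$. We require neither the triangle inequality nor $d(x,x)=0$. Writing $\vee,\wedge$ for maximum and minimum, a kernel $u$ is \emph{ultrametric} if
\begin{equation}\label{Eq: ultra}u(x,y)\leq u(x,z)\vee u(z,y)\quad\text{for all }x,y,z\in X.\end{equation}
Such a kernel is a dendrogram with birth heights, cf.\ \cite{MMWW}: at height $t$, the points with $u(x,x)\leq t$ are partitioned by the relation $u(x,y)\leq t$. If $u$ is positive off the diagonal, resetting the diagonal to zero gives an ultrametric in the usual sense. Single linkage is the ultrametric kernel
\[u_{SL}(x,y):=\min\Big\{\max_{1\leq i\leq r}d(x_{i-1},x_i)\ \Big|\ r\geq1,\ x_0=x,\ x_r=y\Big\}.\]

Given kernels $d,d'$ on weighted sets $(X,\mu)$, $(X',\mu')$ and a coupling $\pi$ of $\mu$ and $\mu'$, let $\dis_p(d,d';\pi)$ be the norm in $L^p(\pi\otimes\pi)$ of $((x,x'),(y,y'))\mapsto d(x,y)-d'(x',y')$. The \emph{Gromov--Wasserstein distance} is the pseudometric
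\[d_{GW,p}:=\frac12\min_\pi\dis_p(d,d';\pi).\]
See \cite{Me}, and \cite{ChM} for general kernels.

For a real function $f$ on a weighted set, its quantiles and their means are
\[Q_f(s):=\min\{t\mid \mu(f\leq t)\geq s\},\qquad M_f[a,b]:=\frac1{b-a}\int_a^bQ_f(s)\,ds.\]
Notice that $\mu(f<Q_f(s))<s$. Monotone rearrangement is a contraction, $\|Q_f-Q_g\|_{L^p(0,1)}\leq\|f-g\|_p$. Hence, by H\"older's inequality,
\begin{equation}\label{Eq: mean}\big|M_f[a,b]-M_g[a,b]\big|\leq(b-a)^{-1/p}\|f-g\|_p.\end{equation}

\textbf{Notation}: $A\lesssim B$ means $A\leq CB$ for an absolute constant $C$. A prime marks the objects built from a second input. In Sections \ref{Section: codes}--\ref{Section: method} we take $1\leq p<\infty$. The \emph{mass scales} are
\[m_k:=0.99^{\,k-1},\qquad k\geq1,\]
and $L\geq2$ is any integer with $m_L\leq\min_x\mu(x)$.

\section{Encoding a kernel by mass scales}\label{Section: codes}

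\subsection{Codes}

Let $\by\subset\ell^1$ be the set of nonnegative sequences $a=(a^i)$ with at most one nonzero term, and let $|\cdot|$ be the norm of $\ell^1$. Thus, $\by$ is a metric tree, a star of rays glued at $0$. We identify the first ray with $[0,\infty)$. For maps $F,F'\colon X\to\by$ we have
\begin{equation}\label{Eq: rays}\Big(\sum_i\|F^i-F'^i\|_p^p\Big)^{1/p}\leq\|F-F'\|_p\leq2\Big(\sum_i\|F^i-F'^i\|_p^p\Big)^{1/p}.\end{equation}

The \emph{classes} of $F$ are the nonempty sets $\{F^i>0\}$, and its \emph{level sets} are the nonempty sets $\{F^i>s\}$ with $s\geq0$. Let
\[\sigma_F(x,y):=\sum_iF^i(x)\wedge F^i(y).\]
This equals $|F(x)|\wedge|F(y)|$ if $x,y$ lie in a common class, and $0$ otherwise.

\begin{lemma}\label{Lemma: sigma} If the classes of $F$ and $F'$ have mass at most $2m$, then every row of $\sigma_F-\sigma_{F'}$ is supported on a set of mass at most $4m$, and
\[\|\sigma_F-\sigma_{F'}\|_p\leq2(4m)^{1/p}\|F-F'\|_p.\]
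\end{lemma}

\begin{proof} The first claim is clear. The second follows from it, since the entry at $(x,y)$ is at most $|F(x)-F'(x)|+|F(y)-F'(y)|$ in absolute value.
\end{proof}

\begin{definition} A \emph{code} is a sequence $G=(G_1,\dots,G_L)$ of maps $X\to\by$ such that $G_1$ takes values in $[0,\infty)$. We set
\[u_G(x,y):=G_1(x)\vee G_1(y)-\sum_{k=2}^L\sigma_{G_k}(x,y),\qquad H_k:=G_1-\sum_{j=2}^k|G_j|.\]
The functions $H_k$ are the \emph{heights} of $G$. The code is \emph{coherent} if, for all $j<k$, the map $G_j$ is constant on each class of $G_k$.
\end{definition}

\begin{lemma}\label{Lemma: decode} If $G$ is coherent, then $u_G$ satisfies \eqref{Eq: ultra}. Moreover, $u_G(x,y)=H_k(x)\vee H_k(y)$, where $k\geq2$ is the last index such that $x,y$ lie in a common class of $G_k$, and $k=1$ if there is none.
\end{lemma}

\begin{proof} The formula is immediate. The function $u_1(x,y)=G_1(x)\vee G_1(y)$ satisfies \eqref{Eq: ultra}. Suppose that $u_{k-1}$ does, and let $u_k=u_{k-1}-\sigma$ with $\sigma=\sigma_{G_k}$. Points in a common class of $G_k$ have the same row in $u_{k-1}$.

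If $\sigma(x,z)=\sigma(z,y)=0$, then \eqref{Eq: ultra} for $u_k$ follows from $u_k\leq u_{k-1}$. If $\sigma(x,z)>0=\sigma(z,y)$, then $u_k(x,y)\leq u_{k-1}(z,y)=u_k(z,y)$, and the opposite case is symmetric. If both are positive, then $u_{k-1}$ takes the same value on the three pairs and $\sigma(x,y)\geq\sigma(x,z)\wedge\sigma(z,y)$.
\end{proof}

\subsection{The code of a kernel}

Let $d$ be a kernel. First, we define the height $\beta_k(x)$ at which the cluster of $x$ reaches the $k$-th mass scale. For $k\geq1$ let
\[b_k(x):=M_{d(x,\cdot)}[m_{k+2},m_{k+1}],\qquad \beta_k(x):=b_k(x)\wedge M_{d(x,\cdot)\vee b_k(\cdot)}[0,m_{k+2}].\]
Next, for $k\geq2$, we take the layer of $d$ between two consecutive heights and measure the depth of $x$ in a near-clique of this layer:
\begin{align*}
S_k(x,y)&:=\Big(\big(\beta_{k-1}(x)\wedge\beta_{k-1}(y)\big)-\big(d(x,y)\vee\beta_k(x)\vee\beta_k(y)\big)\Big)_+,\\
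\tau_{k,x}(y,z)&:=S_k(x,y)\wedge S_k(x,z)\wedge S_k(y,z),\\
\ell_k(x)&:=M_{\tau_{k,x}}[1-m_{k+2}^2,\ 1-m_{k+2}m_{k+3}].
\end{align*}
Let $N_k(x):=\{y\mid S_k(x,y)>0\}$. Since $\beta_{k-1}(x)\leq Q_{d(x,\cdot)}(m_k)$,
\begin{equation}\label{Eq: degree}\mu(N_k(x))\leq\mu\big(d(x,\cdot)<\beta_{k-1}(x)\big)\leq m_k.\end{equation}

\begin{lemma}\label{Lemma: gap} If $\ell_k(x),\ell_k(y)>0$, then $\mu(N_k(x))>0.95\,m_k$, and the number $a(x,y):=\mu(N_k(x)\cap N_k(y))/m_k$ does not belong to $[0.2,0.7]$. The relation $a(x,y)>0.7$ is an equivalence relation on $\{\ell_k>0\}$.
\end{lemma}

\begin{proof} Write $m=m_k$ and $N=N_k$. The set $\{\tau_{k,x}>0\}\subset N(x)^2$ has mass greater than $0.99^5m^2>0.95\,m^2$. Hence $\mu(N(x))>0.95\,m$, and $S_k$ vanishes on a part of $N(x)^2$ of mass less than $0.05\,m^2$. The same holds for $y$.

Let $a=a(x,y)$. The set $N(x)\cup N(y)$ has mass at least $(1.9-a)m$. By \eqref{Eq: degree}, for each $z\in N(x)\cap N(y)$, the function $S_k(z,\cdot)$ vanishes on a part of this union of mass at least $(0.9-a)m$. Therefore $a(0.9-a)\leq0.1$, which excludes $0.2\leq a\leq0.7$. Transitivity follows from $a(x,z)\geq a(x,y)+a(y,z)-1$.
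\end{proof}

\begin{definition} The \emph{code of $d$} is $F=(F_1,\dots,F_L)$, where $F_1:=\beta_1$ and, for $k\geq2$, $F_k$ is the map with $|F_k|=\ell_k$ whose classes are the equivalence classes of Lemma \ref{Lemma: gap}.
\end{definition}

\begin{remark}\label{Remark: choices} The numbering of the rays in each $F_k$ will play no role. Neither will the choice of $L$: if $m_k\leq\min\mu$, then $\beta_{k-1}(x)=\beta_k(x)=\min_yd(x,y)$, so $F_k=0$.
\end{remark}

\begin{prop}\label{Prop: encode} If $d'$ is close enough to $d$, the rays can be numbered so that
\[\|F_k-F'_k\|_p\lesssim m_k^{-1/p}\|d-d'\|_p\quad\text{for all }k.\]
\end{prop}

\begin{proof} Let $\delta=\|d-d'\|_p$. Applying \eqref{Eq: mean} to each row, $\|b_k-b'_k\|_p\lesssim m_k^{-1/p}\delta$. The functions $d(x,y)\vee b_k(y)$ and $d'(x,y)\vee b'_k(y)$ differ by at most $|d-d'|(x,y)+|b_k-b'_k|(y)$. The last term is needed only if $d(x,y)<b_k(y)$ or $d'(x,y)<b'_k(y)$, and for each $y$ these $x$ have mass at most $2m_k$. So the difference has norm $\lesssim\delta$, and \eqref{Eq: mean} gives $\|\beta_k-\beta'_k\|_p\lesssim m_k^{-1/p}\delta$.

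By \eqref{Eq: degree}, the rows of $S_k-S'_k$ are supported on mass at most $2m_k$. Hence $\|S_k-S'_k\|_p\lesssim\delta$. Now, $|\tau_{k,x}-\tau'_{k,x}|(y,z)$ is at most the largest value of $|S_k-S'_k|$ on the three sides of $xyz$. It vanishes unless $S_k$ or $S'_k$ is positive on all three sides, which, given one side, confines the third vertex to mass $2m_k$. Thus, its $p$-th power has integral at most $6m_k\|S_k-S'_k\|_p^p$ over $X^3$. By \eqref{Eq: mean}, with an interval of length comparable to $m_k^2$, we get $\|\ell_k-\ell'_k\|_p\lesssim m_k^{-1/p}\delta$.

In particular, $S_k$ and $\ell_k$ are continuous in $d$. If $d'$ is close to $d$ and $\ell_k(x),\ell_k(y)>0$, then $\ell'_k(x),\ell'_k(y)>0$, and the sets $N_k(x),N_k(y)$ can only grow, each by a mass less than $0.05\,m_k$. So $a(x,y)\leq a'(x,y)\leq a(x,y)+0.1$. By Lemma \ref{Lemma: gap}, the two equivalence relations agree on $\{\ell_k>0\}$. Give each class of $F_k$ the ray of the class of $F'_k$ containing it. Then $|F_k-F'_k|=|\ell_k-\ell'_k|$.
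\end{proof}

\begin{prop}\label{Prop: exact} If $d$ is an ultrametric kernel, then its code $F$ is coherent and $u_F=d$. For $k\geq2$, the level sets of $F_k$ have mass in $[m_k/2,m_k]$, and $F_1$ attains its minimum on a set of mass at least $1/2$.
\end{prop}

\begin{proof} Let $B(x,t)=\{y\mid d(x,y)\leq t\}$. We claim that
\begin{equation}\label{Eq: beta}\beta_k(x)=\min_y\big(d(x,y)\vee b_k(y)\big),\qquad\mu\big(B(x,\beta_k(x))\big)\geq m_{k+2}.\end{equation}
Let $t$ be the minimum, attained at $y$, and let $s=Q_{d(y,\cdot)}(m_{k+2})\leq b_k(y)\leq t$. For $z\in B(y,s)$, the balls about $z$ and $y$ of any radius $\geq s$ coincide. Hence $b_k(z)\leq b_k(y)\leq t$, and also $d(x,z)\leq t$. So $d(x,\cdot)\vee b_k$ equals its minimum on $B(y,s)$, which has mass at least $m_{k+2}$. Since $t\leq d(x,x)\vee b_k(x)=b_k(x)$, the claim follows.

By \eqref{Eq: beta}, $\beta_k\geq b_{k+1}\geq\beta_{k+1}$ and $\beta_k(y)\leq d(x,y)\vee\beta_k(x)$. Using the latter in both directions,
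\begin{equation}\label{Eq: stop}d(x,y)<\beta_k(x)\ \Longrightarrow\ \beta_j(x)=\beta_j(y)\text{ for all }j\leq k.\end{equation}
Also, with $\beta_0=\infty$,
\begin{equation}\label{Eq: spine}d(x,y)<\beta_{k-1}(x)\ \Longrightarrow\ d(x,y)\leq\beta_k(x)\vee\beta_k(y).\end{equation}
Indeed, otherwise $B(x,\beta_k(x))$ and $B(y,\beta_k(y))$ would be disjoint subsets of $\{d(x,\cdot)<\beta_{k-1}(x)\}$, whose mass is at most $m_k<2m_{k+2}$.

Let $k\geq2$ and $g=\beta_{k-1}-\beta_k$. By \eqref{Eq: stop} and \eqref{Eq: spine}, $S_k(x,y)=g(x)\wedge g(y)$ if $d(x,y)<\beta_{k-1}(x)$, and $S_k(x,y)=0$ otherwise. In particular, $\tau_{k,x}\leq g(x)$. If $g(x)>0$, then $g\geq g(x)$ on $B=B(x,\beta_k(x))$, and $\tau_{k,x}=g(x)$ on $B\times B$. Hence $\ell_k=g$. The sets $N_k(x)$ with $g(x)>0$ partition $\{g>0\}$, so they are the classes of $F_k$, and $\sigma_{F_k}=S_k$. A level set containing $x$ lies between $B$ and $N_k(x)$, which bounds its mass. Similarly, if $x$ minimizes $\beta_1$, so does every point of $B(x,\beta_1(x))$. Coherence follows from \eqref{Eq: stop} and this description of the classes.

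Finally, given $x,y$, let $k$ be the last index with $d(x,y)<\beta_{k-1}(x)$. The sum defining $u_F(x,y)$ telescopes to $\beta_k(x)\vee\beta_k(y)$. This is at most $d(x,y)$ by the choice of $k$ and \eqref{Eq: stop}, and at least $d(x,y)$ by \eqref{Eq: spine}.
\end{proof}

\section{Trimming and fusion}\label{Section: fusion}

The code of a general kernel is not coherent. In this section we introduce the two operations which will repair it.

\subsection{Trimming}

A map $K\colon X\to\by$ is \emph{$m$-balanced} if all its level sets have mass in $[m/4,2m]$. The \emph{core} of a class is the part of it where $|K|$ is largest. It is a level set, so it has mass at least $m/4$.

Let $\chi$ be the continuous function which equals $1$ on $[1/2,1]$, vanishes outside $(1/4,2)$ and is affine on the two remaining intervals. Define $\trim_mF$ by
\[(\trim_mF)^i(x):=\int_0^{F^i(x)}\chi\Big(\frac{\mu(F^i>s)}m\Big)\,ds.\]

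\begin{lemma}\label{Lemma: trim} The map $\trim_mF$ is $m$-balanced. It equals $F$ if the level sets of $F$ have mass in $[m/2,m]$. Moreover, $\|\trim_mF-\trim_mF'\|_p\leq34\|F-F'\|_p$.
\end{lemma}

\begin{proof} Fix $i$ and write $f=F^i$ and $(\trim_mF)^i=\psi\circ f$. A nonempty set $\{\psi\circ f>t\}$ equals $\{f>s\}$, where $s$ is the largest number with $\psi(s)\leq t$. The right derivative $\chi(\mu(f>s)/m)$ of $\psi$ at $s$ is positive, which proves the first claim. The second is clear.

For the third, $|\psi\circ f-\psi'\circ f'|\leq|f-f'|+h$, where $h(x)$ is the integral over $[0,f(x)\wedge f'(x)]$ of the absolute difference of the two integrands. If $h(x)>0$, then $x$ lies in a set $\{f>s\}$ or $\{f'>s\}$ of mass less than $2m$. So $\mu(h>0)\leq4m$. Since $\chi$ is $4$-Lipschitz,
\begin{align*}
h&\leq\frac4m\int_0^\infty\big|(\mu(f>s)\wedge2m)-(\mu(f'>s)\wedge2m)\big|\,ds\\
&=\frac4m\int_{(1-2m)_+}^1|Q_f-Q_{f'}|\leq\frac4m(2m)^{1-1/p}\|f-f'\|_p.
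\end{align*}
Hence $\|h\|_p\leq16\|f-f'\|_p$, and we conclude by \eqref{Eq: rays}.
\end{proof}

\subsection{Fusion}

Given $P\colon X\to\by$ and a kernel $w$, let $J_wP$ be the map $V\colon X\to\by$ which minimizes the energy
\[\frac12\int|V(x)-P(x)|^2\,d\mu(x)+\frac12\iint w(x,y)\,|V(x)-V(y)|\,d\mu(x)\,d\mu(y).\]
In a tree, the distance is jointly convex along geodesics and the squared distance to a point is strictly convex. Also, projecting onto the finite subtree spanned by $P(X)$ does not increase the energy. So the minimizer exists, is unique, and takes values in that subtree. We shall use repeatedly that, if some values of $V$ are moved along geodesics, the right derivative of the energy is nonnegative.

For real functions, the following contraction property is a classical feature of total variation. The coefficient $1$ in front of $\|P-P'\|_p$ is essential for us.

\begin{lemma}\label{Lemma: contraction} Let $\omega(x)=\int|w-w'|(x,y)\,d\mu(y)$. Then
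\[\|J_wP-J_{w'}P'\|_p\leq\|P-P'\|_p+\|\omega\|_p.\]
\end{lemma}

\begin{proof} Let $V,V'$ be the two minimizers and $D=|V-V'|$. We write arguments as subscripts. Let $s=D^{p-1}$ where $D>0$, and $s=0$ elsewhere. Move $V_x$ towards $V'_x$, and $V'_x$ towards $V_x$, both with speed $s_x$.

At unit speed, the derivative of $\frac12|V_x-P_x|^2$ is $|V_x-P_x|$ if $V_x\in[P_x,V'_x]$, and $-|V_x-P_x|$ otherwise. The same holds with the roles exchanged. The sum of the two derivatives is at most $|P_x-P'_x|-D_x$. Indeed, if both signs are positive, then $P_x,V_x,V'_x,P'_x$ lie in this order on a geodesic and equality holds. In the other cases this is the triangle inequality.

Let $\zeta,\zeta'$ be the derivatives of $|V_x-V_y|$ and $|V'_x-V'_y|$. We claim that $\zeta+\zeta'\leq0$. Assume $D_x\geq D_y$. By convexity, both derivatives are sublinear in the speeds $(s_x,s_y)=s_y(1,1)+(s_x-s_y)(1,0)$. So it suffices to check two cases.
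\begin{itemize}
\item Speeds $(1,1)$, with $D_y>0$. Then $\zeta,\zeta'\in\{-2,0,2\}$. If $\zeta=2$, the points $V'_x,V_x,V_y,V'_y$ lie in this order on a geodesic, so $\zeta'=-2$. The case $\zeta'=2$ is symmetric.
\item Speeds $(1,0)$, with $D_x>D_y$. Then $\zeta,\zeta'\in\{-1,1\}$. If both were $1$, the points $V_y,V_x,V'_x,V'_y$ would lie in this order on a geodesic, giving $D_y\geq D_x$.
\end{itemize}
Hence $w\zeta+w'\zeta'\leq|w-w'|(s_x+s_y)$. Adding the derivatives of the two energies, we obtain $0\leq\int s\,(|P-P'|-D+\omega)$. The result follows from H\"older's inequality.
\end{proof}

\begin{definition} Let $K$ be $m$-balanced, $\gamma>0$ and $w=\gamma\sigma_K/m$. The \emph{fusion} of $P$ along $K$ with strength $\gamma$ is $V:=J_wP$. Its \emph{remainder} is the map $K^\flat\colon X\to\by$ given by
\[(K^\flat)^i:=\Big(K^i-\frac{4r+64R_i}\gamma\Big)_+,\quad\text{where}\quad r:=|V-P|,\quad R_i:=\frac1m\int_{\{K^i>0\}}r.\]
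\end{definition}

\begin{prop}\label{Prop: fusion} Fusion has the following properties.
\begin{itemize}
\item[a)] $V$ is constant on each class of $K^\flat$.
\item[b)] $r\leq2\gamma|K|$. If $P$ is constant on each class of $K$, then $V=P$ and $K^\flat=K$.
\item[c)] If $P(x)=P(y)$ and $K(x)=K(y)$, then $V(x)=V(y)$ and $K^\flat(x)=K^\flat(y)$.
\item[d)] For two inputs with the same $m$ and $\gamma$,
\begin{align*}
\|V-V'\|_p&\leq\|P-P'\|_p+8\gamma\|K-K'\|_p,\\
\|K^\flat-K'^\flat\|_p&\lesssim\gamma^{-1}\|P-P'\|_p+\|K-K'\|_p.
\end{align*}
\end{itemize}
\end{prop}

\begin{proof} a) Let $A=\{K^i>0\}$ and $a=\gamma|K|$. For $x\in A$, we have $w(x,y)=(a(x)\wedge a(y))/m$ if $y\in A$, and $w(x,y)=0$ otherwise. Let $z\in\by$ be a median of $V$ on the core of $A$, meaning that each component of $\by\setminus\{z\}$ receives at most half of the mass of the core. Let $W=\{x\in A\mid V(x)\neq z\}$.

Move all the values $V(x)$, $x\in W$, towards $z$ at unit speed. No distance between values on $A$ increases. For each $x\in W$, a part of the core of mass at least $m/8$ is mapped outside the component of $V(x)$, and there $w(x,\cdot)=a(x)/m$. Hence $0\leq\int_W(r-a/8)$, so $\int_Wa\leq8mR_i$.

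Now move a single value $V(x)$, $x\in W$, towards $z$. We obtain
\[0\leq r(x)-\int_Aw(x,\cdot)+2\int_Ww(x,\cdot)\leq r(x)-\frac{a(x)}4+16R_i.\]
Thus $K^\flat=0$ on $W$, that is, $V=z$ wherever $(K^\flat)^i>0$.

b) Moving $V(x)$ towards $P(x)$ gives $r(x)\leq\int w(x,\cdot)\leq2\gamma|K(x)|$. In the second case, $P$ has energy zero.

c) Suppose $V(x)\neq V(y)$, and replace both values by their weighted mean on the segment joining them. Since $w(x,\cdot)=w(y,\cdot)$, convexity shows that the energy strictly decreases, a contradiction.

d) By Lemma \ref{Lemma: sigma} and H\"older's inequality in each row,
\[\|\omega\|_p\leq\frac\gamma m(4m)^{1-1/p}\|\sigma_K-\sigma_{K'}\|_p\leq8\gamma\|K-K'\|_p.\]
So the first estimate follows from Lemma \ref{Lemma: contraction}. The set $U_i=\{K^i+K'^i>0\}$ has mass at most $4m$, and the $i$-th coordinates of both remainders vanish outside it. By b), $R_i=\frac1m\int(r\wedge2\gamma K^i)$. Hence
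\[\|(R_i-R'_i)1_{U_i}\|_p\leq4\|(r-r')1_{U_i}\|_p+8\gamma\|K^i-K'^i\|_p.\]
Each point lies in at most two sets $U_i$, and $|r-r'|\leq|P-P'|+|V-V'|$. The second estimate now follows from the first one and \eqref{Eq: rays}.
\end{proof}

\section{Fused linkage hierarchical clustering}\label{Section: method}

Fix $1\leq q<\infty$ and let
\[\lambda_k:=m_k^{1/q},\qquad\nu_k:=k^4\lambda_k.\]
The method has two stages. The first one makes the code coherent, and the second one enforces $A3$. Neither depends on $p$.

\textbf{Notation}: In the estimates of this section, $q<p<\infty$ and $\kappa:=\frac1q-\frac1p$. The kernel $d'$ is close to $d$, the rays are numbered as in Proposition \ref{Prop: encode}, and $\delta:=\|d-d'\|_p$.

\subsection{Making the code coherent}

For $j<k$ let
\[\gamma_{kj}:=\frac1{1000}\cdot\frac{k^6\lambda_k}{j^7\lambda_j}.\]
Start with the code $F$ of $d$. For $k=L,L-1,\dots,2$, perform the following step with the current maps $F_1,\dots,F_k$.
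\begin{itemize}
\item[1)] Let $K_k:=\trim_{m_k}F_k$.
\item[2)] For each $j<k$, replace $F_j$ by its fusion along $K_k$ with strength $\gamma_{kj}$. Let $K_{kj}$ be the remainder.
\item[3)] Let $G_k:=\trim_{m_k}(\min_{j<k}K_{kj})$, the minimum being taken in each coordinate.
\end{itemize}
After the last step, let $G_1:=F_1\vee M_{F_1}[1/4,1/2]$.

Each $G_k$ with $k\geq2$ is $m_k$-balanced, and $G_1$ attains its minimum on a set of mass at least $1/4$.

\begin{prop}\label{Prop: first} The code $G$ is coherent. If $d$ is ultrametric, then $G$ is the code of $d$. Moreover,
\[\sum_k\nu_k\|G_k-G'_k\|_p\lesssim\kappa^{-8}\delta.\]
\end{prop}

\begin{proof} Let $x,y$ lie in a common class of $G_k$. By Proposition \ref{Prop: fusion} a), after step $k$ we have $F_j(x)=F_j(y)$ for every $j<k$. By part c), the remaining steps do not distinguish $x$ from $y$. Hence $G_j(x)=G_j(y)$ for $j<k$. If $d$ is ultrametric, no step changes anything, by Proposition \ref{Prop: exact}, Lemma \ref{Lemma: trim} and Proposition \ref{Prop: fusion} b).

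Let $\Delta_j$ be the largest value taken by $\lambda_j\|F_j-F'_j\|_p$ during the process. Initially, this quantity is $\lesssim m_j^\kappa\delta$ by Proposition \ref{Prop: encode}. By Lemma \ref{Lemma: trim} and Proposition \ref{Prop: fusion} d), step $k>j$ increases it by at most $8\cdot34\,\gamma_{kj}\lambda_j\Delta_k/\lambda_k$. Therefore,
\[j^7\Delta_j\leq Cj^7m_j^\kappa\delta+\frac12\sum_{k>j}k^6\Delta_k.\]
Sum over $j$. Each $k$ appears fewer than $k$ times on the right, so the last term can be absorbed:
\[\Delta:=\sum_jj^7\Delta_j\lesssim\delta\sum_{j\geq1}j^7m_j^\kappa\lesssim\kappa^{-8}\delta.\]
By the estimate for the remainders, for $k\geq2$,
\[\lambda_k\|G_k-G'_k\|_p\lesssim\sum_{j<k}\Big(\frac{\lambda_k\Delta_j}{\gamma_{kj}\lambda_j}+\Delta_k\Big)\lesssim k^{-6}\Delta+k\Delta_k.\]
Also, $\|G_1-G'_1\|_p\lesssim\Delta_1$ by \eqref{Eq: mean}. Multiplying by $k^4$ and summing gives the result.
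\end{proof}

\subsection{Lifting above single linkage}

The function $u_G$ may still merge two points too early. We correct this by lifting each point according to the error in its row. For $g\colon X\to\mathbb R$ let
\[\|g\|_*:=\sup_{k\geq1}\nu_kM_{|g|}[1-m_k,1].\]
Since $mM_{|g|}[1-m,1]$ is the maximum of $\int|g|h$ over $0\leq h\leq1$ with $\int h=m$, this is a norm, and
\begin{equation}\label{Eq: markov}\mu\big(|g|>9\|g\|_*/\nu_k\big)\leq m_k/9.\end{equation}

Let $H_k$ be the heights of $G$ and $e(x):=\|d(x,\cdot)-u_G(x,\cdot)\|_*$. The construction continues as follows.
\begin{itemize}
\item[4)] Let $f_L:=e$. For $k=L,\dots,2$, let $f_{k-1}\colon X\to[0,\infty)$ be the fusion of $f_k$ along $G_k$ with strength $\gamma_k:=\nu_k/(100k^2)$. Let $G_k^\flat$ be the remainder.
\item[5)] Let $\phi_k:=H_k+18f_k/\nu_k$. Set $H_1^+:=\phi_1$ and, for $k\geq2$,
\[H_k^+:=H_{k-1}^+\wedge\big((H_{k-1}^+-|G_k^\flat|)\vee\phi_k\big).\]
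\item[6)] Let $G_1^+:=H_1^+$. For $k\geq2$, let $G_k^+(x)$ be the point of the segment $[0,G_k^\flat(x)]$ with norm $H_{k-1}^+(x)-H_k^+(x)$.
\end{itemize}
Thus, $G^+$ is a code with heights $H_k^+$.

\begin{definition} \emph{Fused linkage}, $FL(q)$, is the method which assigns to $(X,\mu,d)$ the function $u:=u_{G^+}$.
\end{definition}

\begin{lemma}\label{Lemma: floor} If $x,y$ lie in a common class of $G_k$ with $k\geq2$, or if $k=1$, then $u_{SL}(x,y)\leq\phi_k(x)\vee\phi_k(y)$.
\end{lemma}

\begin{proof} Let $B$ be the core of the class or, if $k=1$, the set where $G_1$ is smallest. Then $\mu(B)\geq m_k/4$, and $u_G(v,z)\leq H_k(v)$ for $v\in\{x,y\}$ and $z\in B$. By \eqref{Eq: markov}, some $z\in B$ satisfies $d(v,z)\leq H_k(v)+9e(v)/\nu_k$ for both values of $v$. Hence
\begin{equation}\label{Eq: link}u_{SL}(x,y)\leq\max_{v\in\{x,y\}}\big(H_k(v)+9e(v)/\nu_k\big).\end{equation}

Write $x\approx_kv$ if $x=v$, or if $G_j(x)=G_j(v)$ for all $j\leq k$ and $u_{SL}(x,v)\leq H_k(x)$. This is an equivalence relation, and it refines $\approx_{k-1}$. Let $E_k(x)=\min\{e(v)\mid v\approx_kx\}$, so that $E_{k-1}\leq E_k\leq e$. Applying \eqref{Eq: link} to points which attain $E_k(x)$ and $E_k(y)$, we see that \eqref{Eq: link} also holds with $E_k$ in place of $e$. So it suffices to prove $f_k\geq E_k/2$.

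Let $\varepsilon_k=0.09/k^2$, $c_L=1$ and $c_{k-1}=c_k-4\varepsilon_k$. Then $1/2\leq c_k\leq1$. We prove that $f_k\geq c_kE_k$ by downward induction, the case $k=L$ being clear. Suppose that it holds for some $k\geq2$. Call $x$ \emph{attached} if $G_k(x)\neq0$ and $9E_k(x)\leq\nu_k|G_k(x)|$.

If $x$ is not attached, then $\gamma_k|G_k(x)|\leq\varepsilon_kE_k(x)$. By Proposition \ref{Prop: fusion} b),
\begin{equation}\label{Eq: free}f_{k-1}(x)\geq(c_k-2\varepsilon_k)E_k(x)\geq c_{k-1}E_k(x).\end{equation}

Now let $A$ be a class of $G_k$ which contains attached points. These points satisfy $H_k+9E_k/\nu_k\leq H_{k-1}$. By coherence and \eqref{Eq: link} for $E_k$, they are all equivalent under $\approx_{k-1}$. So $E_{k-1}$ takes a single value $E$ on them. Let $t$ be the minimum of $f_{k-1}$ on these points, and $W$ the set of those which attain it.

A point $y\in A\setminus W$ with $f_{k-1}(y)\leq t$ is not attached. By \eqref{Eq: free}, $E_k(y)\leq2t$, so the weights $w(\cdot,y)$ of the fusion are at most $2\varepsilon_kt/m_k$. Since $\mu(A)\leq2m_k$, raising $f_{k-1}$ on $W$ gives
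\[0\leq\int_W(t-f_k+4\varepsilon_kt)\leq\mu(W)\big((1+4\varepsilon_k)t-c_kE\big).\]
Hence $t\geq c_kE/(1+4\varepsilon_k)\geq c_{k-1}E$, which completes the induction.
\end{proof}

\begin{prop}\label{Prop: second} The function $u$ is an ultrametric kernel and $u\geq u_{SL}$. If $d$ is ultrametric, then $u=d$.
\end{prop}

\begin{proof} Let $x,y$ lie in a common class of $G_k^+$, $k\geq2$, and hence of $G_k^\flat$ and $G_k$. Then $G_j(x)=G_j(y)$ for $j<k$, and $f_{k-1}(x)=f_{k-1}(y)$ by Proposition \ref{Prop: fusion} a). By part c), the maps $f_j$ and $G_j^\flat$ with $j<k$ agree at $x$ and $y$, and so do the maps $G_j^+$. Thus $G^+$ is coherent.

If $k=1$ or $G_k^+(x)\neq0$, then $H_k^+(x)\geq\phi_k(x)$. By Lemmas \ref{Lemma: decode} and \ref{Lemma: floor}, $u$ satisfies \eqref{Eq: ultra} and $u\geq u_{SL}\geq0$.

If $d$ is ultrametric, then $u_G=d$ by Propositions \ref{Prop: exact} and \ref{Prop: first}. Hence every $f_k$ vanishes and $G^+=G$.
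\end{proof}

\begin{prop}\label{Prop: local} $\|u-u'\|_q\lesssim\kappa^{-13}\delta$.
\end{prop}

\begin{proof} First, if $g$ is supported on a set of mass at most $4m_j$, then
\begin{equation}\label{Eq: star}\|g\|_*\lesssim\kappa^{-4}j^4m_j^\kappa\|g\|_p.\end{equation}
Indeed, for $k\geq j$ the $k$-th term of the supremum is at most $k^4m_k^\kappa\|g\|_p$ by \eqref{Eq: mean}, and $k^4m_k^\kappa\lesssim\kappa^{-4}j^4m_j^\kappa$. For $k<j$ it is at most $j^4m_j^{1/q-1}\|g\|_1\leq4j^4m_j^\kappa\|g\|_p$.

Apply \eqref{Eq: star} with $j=1$ to the rows of $d-d'$ and of the first term of $u_G-u_{G'}$, and with $j\geq2$ to the rows of $\sigma_{G_j}-\sigma_{G'_j}$. By Lemma \ref{Lemma: sigma} and Proposition \ref{Prop: first},
\[\|e-e'\|_p\lesssim\kappa^{-4}\Big(\delta+\sum_j\nu_j\|G_j-G'_j\|_p\Big)\lesssim\Lambda:=\kappa^{-12}\delta.\]
Since $\gamma_j\leq\nu_j$, Proposition \ref{Prop: fusion} d) gives, for every $k$,
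\begin{align*}
\|f_k-f'_k\|_p&\leq\|e-e'\|_p+8\sum_j\gamma_j\|G_j-G'_j\|_p\lesssim\Lambda,\\
\|G_k^\flat-G_k'^\flat\|_p&\lesssim k^2\Lambda/\nu_k.
\end{align*}

Let $h_j=|G_j-G'_j|+|G_j^\flat-G_j'^\flat|+18|f_j-f'_j|/\nu_j$, omitting the middle term if $j=1$. Then $\lambda_j\|h_j\|_p\lesssim\Lambda/j^2$. By induction in 5), $|H_k^+-H_k'^+|\leq\sum_{j\leq k}h_j$. If $G_k^+(x)$ and $G_k'^+(x)$ lie on different rays, their distance is at most $|G_k(x)-G'_k(x)|$. Thus, in every case, $|G_k^+-G_k'^+|\leq2\sum_{j\leq k}h_j$.

For $k\geq2$, the classes of $G_k^+$ have mass at most $2m_k$. By Lemma \ref{Lemma: sigma} with exponent $q$, and since $\sum_{k\geq j}\lambda_k\lesssim q\lambda_j$,
\[\|u-u'\|_q\lesssim\sum_k\lambda_k\sum_{j\leq k}\|h_j\|_q\lesssim q\sum_j\lambda_j\|h_j\|_p\lesssim q\Lambda.\]
It remains to notice that $q\leq1/\kappa$.
\end{proof}

\begin{remark} For $n$ equally weighted points, we may take $L=O(\log n)$. Apart from sorting and elementary operations, the method consists of $O(L^2)$ fusions, and each is a convex quadratic program of polynomial size. Indeed, on $\by$,
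\[|V-P|^2=|P|^2+\sum_i\big((V^i)^2-2V^i(2P^i-|P|)\big).\]
This formula extends the energy to all nonnegative vectors supported on the rays used by $P$. If $V^i$ and $V^j$ are both positive at some point, replacing these two functions by $(V^i-V^j)_+$ and $(V^j-V^i)_+$ lowers the extended energy. So its minimizer takes values in $\by$.
\end{remark}

\section{Basic properties of $FL(q)$}\label{Section: properties}

\begin{theorem}\label{Th: main} There is an absolute constant $C$ such that, for every $1\leq q<\infty$, the method $FL(q)$ has the following properties.
\begin{itemize}
\item[(I)] It assigns to every kernel $d$ on a weighted set an ultrametric kernel $u\geq u_{SL}$. If $d$ is ultrametric, then $u=d$.
\item[(II)] It commutes with multiplication by positive constants and with pullback by measure preserving maps. In particular, it is permutation invariant.
\item[(III)] For every $q<p\leq\infty$, all inputs $(X,\mu,d)$, $(X',\mu',d')$ and every coupling $\pi$ of $\mu$ and $\mu'$,
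\[\dis_q(u,u';\pi)\leq C\Big(\frac1q-\frac1p\Big)^{-13}\dis_p(d,d';\pi).\]
In particular, it is Lipschitz from $d_{GW,p}$ to $d_{GW,q}$.
\end{itemize}
\end{theorem}

\begin{proof} Part (I) is Proposition \ref{Prop: second}.

Every step is positively homogeneous. Quantiles, the classes of Lemma \ref{Lemma: gap} and trimming are defined through masses, so they commute with pullback. By Proposition \ref{Prop: fusion} c), the fusion of pulled back maps is constant on the fibres, and hence it is the pullback of their fusion. By Remark \ref{Remark: choices}, enlarging $L$ only adds zero maps, which have no effect. This proves (II).

For (III), assume $p<\infty$, since the case $p=\infty$ follows by passing to the limit. Pulling back both kernels to the support of $\pi$ and using (II), we may assume that they are defined on the same weighted set, and we must prove
\begin{equation}\label{Eq: same}\|u-u'\|_q\leq C\kappa^{-13}\|d-d'\|_p,\qquad\kappa=\frac1q-\frac1p.\end{equation}
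By Proposition \ref{Prop: local}, this estimate holds between any kernel and all the kernels in some neighbourhood of it. By compactness, the segment from $d$ to $d'$ can be subdivided so that it holds between consecutive points. Adding up gives \eqref{Eq: same}.
\end{proof}

If $d$ is a metric, then $u\geq u_{SL}>0$ off the diagonal. So, taking uniform weights and resetting the diagonal to zero, $FL(q)$ becomes an $HC$ method in the sense of \cite{CM,M3}. It satisfies $A1$, $A3$ and \eqref{Eq: same}, and it is rich by $A1$.

With the same exponent on both sides, the loss is only logarithmic.

\begin{cor}\label{Cor: log} For kernels on $n$ equally weighted points,
\[\|u-u'\|_q\lesssim(q+\log n)^{13}\|d-d'\|_q.\]
If two inputs of any cardinalities are bounded by $D$ and their distance $d_{GW,q}$ is $\delta>0$, then the distance $d_{GW,q}$ between their outputs is $\lesssim q^{13}\delta\log^{13}(\mathrm eD/\delta)$.
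\end{cor}

\begin{proof} For the first claim, use $\|d-d'\|_p\leq n^{2\kappa}\|d-d'\|_q$ and take $\kappa=1/(q+\log n)$. For the second, use $\dis_p\leq\dis_q\cdot(D/\dis_q)^{q\kappa}$ for an optimal coupling and take $\kappa=1/(q\log(\mathrm eD/\delta))$.
\end{proof}

Stability and $A3$ together exclude the chaining effect.

\begin{cor}\label{Cor: unchaining} Let $t>0$ and $0<\eta,\varepsilon<1$, and let $Z\subset X\times X$ be a symmetric set of mass at most $\varepsilon$. Consider the pairs $(x,y)$ such that every chain from $x$ to $y$ with steps shorter than $t$ has a step in $Z$. Those among them with $u(x,y)\leq(1-\eta)t$ have mass at most
\[\varepsilon\,\big(C\eta^{-1}q^{13}\log^{13}(\mathrm e/\varepsilon)\big)^q,\]
where $C$ is an absolute constant.
\end{cor}

\begin{proof} Let $d'=d\vee t$ on $Z$ and $d'=d$ elsewhere. By (I), $u'\geq t$ on the pairs under consideration. With $\kappa=1/(q\log(\mathrm e/\varepsilon))$ we have $\|d-d'\|_p\leq t\varepsilon^{1/p}\leq\mathrm e\,t\varepsilon^{1/q}$. Apply \eqref{Eq: same} and Markov's inequality.
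\end{proof}

This covers short edges between two groups. It also covers any bridge of points of mass at most $\varepsilon/2$, taking for $Z$ the pairs which meet the bridge.

\begin{cor} Let $\mu$ be a Borel probability measure on a compact metric space and let $\mu_n$ be the empirical measure of $n$ independent samples. The outputs of $FL(q)$ on the samples converge almost surely, in the completion for $d_{GW,q}$, to a limit which depends only on $\mu$. For every $q<p<\infty$, the error is $\lesssim\kappa^{-13}W_p(\mu_n,\mu)$, where $W_p$ is the Wasserstein distance.
\end{cor}

\begin{proof} For finitely supported measures on one metric space, $d_{GW,p}\leq W_p$ by the triangle inequality. So $FL(q)$ is Lipschitz for $W_p$ on this dense set of measures, and it extends to all of them. Finally, $W_p(\mu_n,\mu)\to0$ almost surely.
\end{proof}

\begin{example}\label{Example: classical} None of the methods compared in \cite{M3} satisfies an estimate $\|u-u'\|_q\leq K\|d-d'\|_p$ with $p<\infty$.

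For $SL$, take two groups of $N$ points, with distance $1$ inside each group and $2$ across. Lowering one distance from $2$ to $1$ lowers $N^2$ distances in the output.

The other four methods are discontinuous on a fixed set. On three points with distances $1,1+\varepsilon,2$, the last merger of $CL$ and $AL$ occurs at height $1$ if $\varepsilon=0$, and at height at least $3/2$ for small $\varepsilon>0$. For $SL(\alpha)$ and $SL^*(\alpha)$, as in \cite{M3}, join two complete graphs with unit edges and more than $\alpha+1$ vertices by an edge of length $1+\varepsilon$. They merge at height $1$ if $\varepsilon=0$, and not before height $2$ for small $\varepsilon>0$.
\end{example}

We end by showing that two features of Theorem \ref{Th: main} cannot be avoided. The first is the change of distance. Recall from \cite{M2} that an $HC$ method is \emph{stable in the Gromov--Hausdorff sense} if it is continuous for that distance.

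\begin{prop}\label{Prop: GH} Let $p<\infty$. Suppose that an $HC$ method satisfies $A1$ and that $\|u-u'\|_q\leq K\|d-d'\|_p$ for all pairs of metrics on any finite set. Then it is not stable in the Gromov--Hausdorff sense.
\end{prop}

\begin{proof} Let $X$ be a triangle with three different sides. Its output has at most two positive distances, so some side $d(x,y)$ is not among them. Let $X_N$ be obtained by replacing each of $x,y$ by $N$ copies at mutual distance $1/N$. Then $X_N\to X$ in the Gromov--Hausdorff sense. On the other hand, the metric of $X_N$ becomes an ultrametric if the third point is placed at distance $d(x,y)$ from all the others, and this change tends to $0$ in $L^p$. Hence some distance in the output of $X_N$ tends to $d(x,y)$, and these outputs do not converge to that of $X$.
\end{proof}

The second is the presence of birth heights. Without them, stability brings the chaining effect back. The next result applies to every $q>1$, with $p$ close to $q$.

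\begin{prop}\label{Prop: births} Let $q\leq p<\infty$ and $2/q<1+1/p$. Suppose that a method assigns to every finite weighted metric space an ultrametric kernel with zero diagonal, and that $\dis_q(u,u';\pi)\leq K\dis_p(d,d';\pi)$ for every coupling. Then it does not satisfy $A1$.
\end{prop}

\begin{proof} Let $X=\{0,\frac1N,\dots,1\}\subset\mathbb R$, with mass $(1-\varepsilon)/2$ at each end and mass $a=\varepsilon/(N-1)$ at every other point. Let $x$ be an inner point and $y$ a neighbour of it. Obtain $X'$ by moving the mass of $x$ to $y$. For the obvious coupling, $\dis_p(d,d')\leq(2a)^{1/p}/N$. Since $u'(y,y)=0$, for large $N$ we have $\dis_q(u,u')\geq a^{2/q}u(x,y)$. By \eqref{Eq: ultra},
\[u(0,1)\leq2Ka^{1/p-2/q}/N,\]
which tends to $0$ as $N\to\infty$.

Now couple $X$ with the equally weighted space $\{0,1\}$, keeping the ends in place. Then $A1$ would give $|1-u(0,1)|\big(\frac{1-\varepsilon}2\big)^{2/q}\leq K(2\varepsilon)^{1/p}$. This fails for small $\varepsilon$ and large $N$.
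\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
 & $SL$ & $CL$ & $AL$ & $SL(\alpha)$ & $SL^*(\alpha)$ & $FL(q)$\\
\hline
Permutation invariant & \cmark & \cmark & \cmark & \cmark & \cmark & \cmark\\
\hline
Rich & \cmark & \cmark & \cmark & \cmark & \cmark & \cmark\\
\hline
$A1$ & \cmark & \cmark & \cmark & \cmark & \cmark & \cmark\\
\hline
$A3$ & \cmark & \cmark & \cmark & \cmark & \cmark & \cmark\\
\hline
Gromov--Hausdorff stable & \cmark & \xmark & \xmark & \xmark & \xmark & \xmark\\
\hline
Lipschitz from $L^p$ to $L^q$ & \xmark & \xmark & \xmark & \xmark & \xmark & \cmark\\
\hline
\end{tabular}
\medskip
\caption{Comparison of the methods, for $q<p<\infty$. Outside the last row and the last column, the entries are from \cite{M3}.}
\label{table}
\end{table}

\section{Conclusions}\label{Section: Conclusions}

Conditions $A1$ and $A3$ are compatible with stability and with the absence of chaining, provided that stability is measured in the Gromov--Wasserstein sense. In that setting the last two properties are no longer opposed: by Corollary \ref{Cor: unchaining}, unchaining is a consequence of stability and $A3$. Moreover, no mass threshold or bandwidth has to be chosen.

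Two questions remain. We have not optimized the exponent $13$, and the constant $C$ given by the proof is very large, so it is open whether a method of practical use has the same guarantees. We also do not know whether Theorem \ref{Th: main} can hold with $p=q$ and a finite constant. In particular, we leave open whether the ultrametrics on $n$ points admit a retraction whose Lipschitz constant in $\ell^q$ is independent of $n$. By Corollary \ref{Cor: log}, the best constant grows at most polylogarithmically.

\end{document}
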